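# LINEAR PROGRAMMING BEYOND MARRIAGE: A BOX-TDI SYSTEM FOR SUBSTITUTABLE, SIZE-MONOTONE MARKETS

Claude

*Autonomous unpublished manuscript*

We extend Vande Vate's description of the stable marriage polytope to many-to-many markets with substitutable, size-monotone choice functions, and to trail-stable outcomes of trading networks under the corresponding assumptions. The linear system is read directly from the individual choice functions, uses two auxiliary variables per contract, and is box-totally dual integral. The auxiliary variables can be removed in many-to-one markets. In many-to-many markets, even with quotas at most two, inequalities in the original variables that each depend on boundedly many agents do not suffice.

stable matching * choice functions * trading networks * total dual integrality

## 1. Introduction

Gale and Shapley [11] proved that every marriage market has a stable matching. Vande Vate [22] described the convex hull of these matchings by inequalities that can be written down from the preference lists, without solving the market first. Rothblum [19] extended the description to incomplete lists. Király and Pap [17] proved Rothblum's system totally dual integral (TDI), and Barbato and Lancini [2] recently proved it box-TDI.

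Less is known when agents sign several contracts. For preference lists with quotas, Baïou and Balinski [1] described the many-to-one polytope by comb inequalities. Huang [14] extended these to laminar classes and reached the many-to-many case by cloning agents. Fleiner [9] described that case using a partition of each agent's stable partners.

For general substitutable, size-monotone choice functions, the known descriptions depend on the family of stable matchings itself. Fleiner's [8] uses its blocker and antiblocker. Faenza and Zhang [5] represent the polytope as an affine image of the order polytope of the rotation poset. They compute this poset when one side is quota-filling, and Karzanov [16] computes it without that assumption.

In this paper we give a system of Vande Vate's kind for all such markets. Apart from nonnegativity and one equation per contract, each constraint comes from a single evaluation of a single choice function. We prove that the system is exact and box-TDI, and that a linear number of evaluations suffices for separation. The same holds for the trail-stable outcomes of a trading network [10,18], which may contain cycles, under full substitutability and the laws of aggregate demand and supply. To our knowledge, no directly written system was available even for the general two-sided model, and total dual integrality was known only for one-to-one matching.

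In particular, the comb system of [1] is box-TDI, which contains the theorems of [2,17,19,22]. We also show that the many-to-many polytope has no equally local description in the original variables.

Several ingredients are borrowed. Our fixed point operator and Lemma 1 come from Fleiner, Jankó, Tamura and Teytelboym [10], and the lattice property of the fixed points goes back to Fleiner [8]. Feder [6] studied stable matchings as fixed points of nonexpansive maps. Feder, Megiddo and Plotkin [7] expressed nonexpansiveness by linear inequalities in order to find a stable matching. Rounding at a common threshold is an idea of Teo and Sethuraman [21].

## 2. An integer program for stable outcomes

A *market* has finite sets $V$ of agents and $E$ of contracts. Contract $e$ has a seller $s(e)$ and a different buyer $b(e)$. Let $B_v$ and $S_v$ be the sets of contracts in which $v$ buys and sells, and let $E_v=B_v\cup S_v$. We write $X_v$ for $X\cap E_v$, $A+e$ for $A\cup\{e\}$, and $x(A)$ for $\sum_{e\in A}x(e)$.

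Offered $A\subseteq E_v$, agent $v$ chooses $C_v(A)\subseteq A$ and rejects $R_v(A)=A\setminus C_v(A)$. For subsets of $E_v$, write $A\sqsubseteq A'$ if $A\cap B_v\subseteq A'\cap B_v$ and $A\cap S_v\supseteq A'\cap S_v$. Put $n_v(A)=|A\cap B_v|-|A\cap S_v|$. Throughout, we assume that $A\sqsubseteq A'$ implies

(a) $R_v(A)\sqsubseteq R_v(A')$, and

(b) $n_v(C_v(A))\le n_v(C_v(A'))$.

Condition (a) is *full substitutability*, and (b) combines the *laws of aggregate demand and supply* [10,13]. A market is *two-sided* if every agent is either a *firm*, which only buys, or a *worker*, who only sells. The conditions then say that enlarging the offer shrinks neither the rejected set (substitutability) nor the number of contracts chosen (size monotonicity).

If $A\sqsubseteq A'$, then $|A\triangle A'|=n_v(A')-n_v(A)$. Since $n_v(R_v(A))=n_v(A)-n_v(C_v(A))$, conditions (a) and (b) give

(c) $|R_v(A)\triangle R_v(A')|\le|A\triangle A'|$ whenever $A\sqsubseteq A'$.

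For $e\in R_v(A)$, it follows that $R_v(A)$ and $R_v(A\setminus\{e\})$ differ only in $e$. Hence

(d) deleting rejected contracts from an offer does not change the choice.

Fix an *outcome* $X\subseteq E$. Agent $v$ *wants* $Y\subseteq E_v\setminus X$ if $Y\subseteq C_v(X_v\cup Y)$. A sequence $e_1,\dots,e_k$ of $k\ge1$ distinct contracts outside $X$ is *open* if $s(e_1)$ wants $\{e_1\}$ and, for each $i<k$, the agents $b(e_i)$ and $s(e_{i+1})$ coincide and this agent wants $\{e_i,e_{i+1}\}$. The sequence *blocks* $X$ if in addition $b(e_k)$ wants $\{e_k\}$.

The outcome is *stable* if $C_v(X_v)=X_v$ for all $v$ and no sequence blocks it. This is trail stability [10]. In a two-sided market necessarily $k=1$, and it is ordinary pairwise stability. Let $P$ be the convex hull of the incidence vectors of stable outcomes.

A *certificate* for $X$ is a partition of $E\setminus X$ into possibly empty sets $D_v\subseteq E_v$ such that $C_v(X_v\cup D_v)=X_v$ for all $v$. It names, for each unsigned contract, one party who turns it down. We include a proof of the following fact from [10].

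**Lemma 1.** *An outcome is stable if and only if it has a certificate.*

**Proof.** Given a certificate, (d) shows that $C_v(X_v)=X_v$ and that $v$ wants no nonempty subset of $D_v$. In an open sequence, therefore, $e_1\in D_{b(e_1)}$. If $e_i\in D_{b(e_i)}$, then $e_{i+1}$ is not in that same set, so $e_{i+1}\in D_{b(e_{i+1})}$. Thus $e_k\in D_{b(e_k)}$, and the sequence does not block.

Conversely, let $X$ be stable, and let $T$ be the set of last terms of open sequences. Every term of an open sequence lies in $T$. For an agent $v$, put $I=T\cap B_v$, $O=S_v\setminus(X\cup T)$ and $D_v=I\cup O$. The sets $D_v$ partition $E\setminus X$.

Agent $v$ wants no $\{e\}$ with $e\in I$, by stability. By the definition of $T$, it wants no $\{g\}$ with $g\in O$ and no $\{e,g\}$ with $e\in I$, $g\in O$. By (d), it chooses $X_v$ from each of $X_v+e$, $X_v+g$ and $X_v+e+g$.

By (a), it therefore rejects all of $I$ from $X_v\cup I$ and from $(X_v\cup I)+g$. By (d), it chooses $X_v$ from both, and in particular rejects $g$ from the latter. By (a) again, it rejects all of $O$ from $X_v\cup I\cup O$. Thus $C_v(X_v\cup D_v)=C_v(X_v\cup I)=X_v$. □

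A *certificate vector* $(x,r)$ consists of the incidence vector $x$ of an outcome and the incidence vectors $r_v\in\{0,1\}^{E_v}$ of the sets $D_v$ in a certificate for it. We shall see that these are the integer solutions of

$$x(e)+r_{b(e)}(e)+r_{s(e)}(e)=1\qquad\text{for each }e\in E,\tag{1}$$

$$x(A)+r_v(C_v(A))\le x(B_v)+|C_v(A)\cap S_v|\qquad\text{for each }v\in V,\ A\subseteq E_v,\tag{2}$$

$$x(A)+r_v(C_v(A))\le x(S_v)+|C_v(A)\cap B_v|\qquad\text{for each }v\in V,\ A\subseteq E_v,\tag{3}$$

$$x\ge0,\qquad r\ge0.\tag{4}$$

In a two-sided market, (2) and (3) together read

$$x(A)+r_v(C_v(A))\le\min\{x(E_v),\,|C_v(A)|\}.$$

The first bound says that for each member of $C_v(A)$ that $v$ turns down, it holds a contract from outside $A$. The second says that the contracts it holds in $A$, together with those it turns down in $C_v(A)$, number at most $|C_v(A)|$.

## 3. A linear program for stable outcomes

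We show that sums of the constraints imitate rounds of deferred acceptance. Let $N$ contain two copies $e^+,e^-$ of each contract, and define $p\in\mathbb R^N$ by

$$p(e^+)=1-r_{s(e)}(e),\qquad p(e^-)=r_{b(e)}(e).\tag{5}$$

Equation (1) becomes $x(e)=p(e^+)-p(e^-)$. Thus (5) is an affine bijection from the solutions of (1) to $\mathbb R^N$. Constraints (1) and (4) imply $0\le p\le1$.

A set $Z\subseteq N$ encodes an offer to each agent,

$$A_v(Z)=\{e\in B_v:e^+\in Z\}\cup\{e\in S_v:e^-\notin Z\},$$

and every family of offers arises from exactly one $Z$. In the next round, each contract is offered to a party unless the other party has just rejected it. The new offers are encoded by

$$\Phi(Z)=\{e^-:e\in R_{b(e)}(A_{b(e)}(Z))\}\cup\{e^+:e\notin R_{s(e)}(A_{s(e)}(Z))\}.$$

**Lemma 2.** *For all $Y,Z\subseteq N$,*

$$|\Phi(Y)\setminus\Phi(Z)|\le|Y\setminus Z|.\tag{6}$$

*In particular, $\Phi$ preserves inclusion. Its fixed points are closed under union and intersection, and their incidence vectors correspond under (5) to the certificate vectors.*

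**Proof.** If $Z\subseteq Y$, then $A_v(Z)\sqsubseteq A_v(Y)$ for every $v$. So (a) gives $\Phi(Z)\subseteq\Phi(Y)$, and summing (c) over the agents gives (6). In general,
$$|\Phi(Y)\setminus\Phi(Z)|\le|\Phi(Y)\setminus\Phi(Y\cap Z)|\le|Y\setminus Z|.$$

Let $Y$ and $Z$ be fixed. Then $\Phi(Y\cup Z)$ contains $Y\cup Z$ and has at most $|Y\setminus Z|$ elements outside $Z$, so it equals $Y\cup Z$. Similarly, $\Phi(Y\cap Z)$ lies in $Y\cap Z$ and omits at most $|Y\setminus Z|$ elements of $Y$, so it equals $Y\cap Z$.

A fixed point containing $e^-$ contains $e^+$, since a buyer rejects only what is offered. The sets $Z$ with this property for all $e$ correspond under (5) to the 0–1 solutions of (1), that is, to outcomes $X$ with a partition of $E\setminus X$ into sets $D_v\subseteq E_v$. For such a set, $A_v(Z)=X_v\cup D_v$. The equation $\Phi(Z)=Z$ then says precisely that $R_v(X_v\cup D_v)=D_v$ for all $v$. □

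**Lemma 3.** *Let $Z\subseteq N$. Up to integer multiples of the equations (1), the sums over $v$ of the constraints (2) and (3) for $A=A_v(Z)$ are, respectively,*

$$p(Z)-p(\Phi(Z))\le0,\tag{7}$$

$$p(Z)-p(\Phi(Z))\le|Z|-|\Phi(Z)|.\tag{8}$$

*Moreover, every certificate vector satisfies (1)–(4).*

**Proof.** In $p(Z)-p(\Phi(Z))$, charge the terms for $e^+\in Z$ and $e^-\in\Phi(Z)$ to the buyer of $e$. Charge those for $e^-\in Z$ and $e^+\in\Phi(Z)$ to its seller. Using (1), the amount charged to $v$ for $e$ is as in Table 1, where $A=A_v(Z)$.

Table 1

| | $e\notin A$ | $e\in R_v(A)$ | $e\in C_v(A)$ |
|---|---|---|---|
| $e\in B_v$ | $0$ | $x(e)$ | $x(e)+r_v(e)$ |
| $e\in S_v$ | $-x(e)$ | $0$ | $r_v(e)-1$ |

The total charged to $v$ is

$$x(A)+r_v(C_v(A))-x(S_v)-|C_v(A)\cap S_v|.$$

Since $\sum_vx(S_v)=\sum_vx(B_v)$, the constraints (2) sum to (7). Charging $|Z|-|\Phi(Z)|$ in the same way assigns $n_v(C_v(A))$ to $v$. Hence the constraints (3) sum to (8).

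Now take a certificate vector, and let $Y$ be its fixed point, so that $p$ is the incidence vector of $Y$. Clearly (1) and (4) hold. For any $Z$, inequalities (7) and (8) say that
$$|Y\setminus\Phi(Z)|\le|Y\setminus Z|\quad\text{and}\quad|\Phi(Z)\setminus Y|\le|Z\setminus Y|,$$
which hold by (6).

Given $v$ and $A$, choose $Z$ with $A_v(Z)=A$ and $A_u(Z)=X_u\cup D_u$ for all $u\ne v$. For each such $u$, both sides of (2) and of (3) equal $|X_u|$. Thus (7) and (8) reduce to (2) and (3) for $v$ and $A$. □

**Lemma 4.** *Let $(x,r)$ satisfy (1), let $\theta\in(0,1)$ differ from every coordinate of $p$, and put $Z_\theta=\{i\in N:p(i)>\theta\}$. If (2) and (3) hold for each $v$ with $A=A_v(Z_\theta)$, then $Z_\theta$ is a fixed point of $\Phi$.*

**Proof.** Adding $1-\theta$ times (7) to $\theta$ times (8) gives

$$\sum_{i\in Z_\theta}(p(i)-\theta)\le\sum_{i\in\Phi(Z_\theta)}(p(i)-\theta).$$

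But $Z_\theta$ is the unique subset of $N$ over which this sum is largest. □

A rational system is *TDI* if, for every integer objective with a finite optimum, the dual program has an integer optimal solution. It is *box-TDI* if this remains true after adding arbitrary rational lower and upper bounds on any of the variables.

**Theorem 1.** *In every market satisfying (a) and (b):*

(i) *The solution set of (1)–(4) is the convex hull of the certificate vectors. Its projection on $x$ is $P$.*

(ii) *The system (1)–(4) is box-TDI.*

(iii) *Given a rational $(x,r)$, one can find a violated constraint or write $(x,r)$ as a convex combination of certificate vectors, in polynomial time and with at most $2|E|+|V|$ evaluations of choice functions.*

The proof is in the Appendix. By (i), (iii) and the equivalence of separation and optimization [12], a stable outcome of maximum value can be found in polynomial time from oracles for the choice functions. For two-sided markets this consequence was known [5,16]. If size monotonicity is weakened to (d), the optimization problem is NP-hard even in two-sided markets [3].

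## 4. Formulations for two-sided markets

Call a two-sided market *many-to-one* if each worker ranks its contracts strictly and chooses the best one offered. Write $x(>e)$ for the sum of $x$ over the contracts that the worker of $e$ prefers to $e$.

**Corollary 1.** *In a many-to-one market with substitutable, size-monotone firms, the following system describes $P$ and is box-TDI:*

$$x(E_w)\le1\qquad\text{for each worker }w,\tag{9}$$

$$x(R_f(A))-\sum_{e\in C_f(A)}x(>e)\le0\qquad\text{for each firm }f,\ A\subseteq E_f,\tag{10}$$

$$x(E_f\setminus R_f(A))+\sum_{e\in C_f(A)}x(>e)\ge|C_f(A)|\qquad\text{for each firm }f,\ A\subseteq E_f,\tag{11}$$

$$x\ge0.\tag{12}$$

**Proof.** For a contract $e$ between $f$ and $w$, substitute $r_w(e)=x(>e)$ and $r_f(e)=1-x(e)-x(>e)$. Then (1) holds identically, and the constraints (2) and (3) of a firm become (11) and (10). For a worker, the left side of (2) and (3) becomes a sum of distinct variables of $E_w$. So the workers' constraints, and also (4), become nonnegative integer combinations of (9) and (12). By Theorem 1, every solution of (9)–(12) lies in $P$.

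Conversely, the certificate constructed in Lemma 1 has $r_w(e)=x(>e)$. So every stable outcome satisfies (9)–(12).

Finally, impose feasible bounds on $x$ and maximize an integer objective $cx$. Both systems give the same optimum $\gamma$. By Theorem 1(ii), $\gamma-cx$ is identically an integer combination of the slacks of (1)–(4) and the bounds, with nonnegative multipliers on the inequalities. Our substitution turns this identity into an integer optimal dual solution for (9)–(12) with the bounds. □

For marriages, (10) includes Vande Vate's stability constraint.

Say that $v$ has *quota* $q$, where $1\le q\le|E_v|$, if it ranks $E_v$ strictly and chooses the $q$ best offers, or all offers if there are fewer. For a firm $f$ with quota $q$ and a set $T\subseteq E_f$ of size $q$, let $\overline T$ consist of the contracts that $f$ likes at least as well as the worst member of $T$. The system of Baïou and Balinski [1] consists of (9), (12), the capacity constraints $x(E_f)\le q$, and the *comb* inequalities

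$$x(\overline T)+\sum_{e\in T}x(>e)\ge q.$$

**Corollary 2.** *For many-to-one markets with quotas, the system of Baïou and Balinski is box-TDI.*

**Proof.** Its constraints hold on $P$, since a comb is (11) for $A=T\cup(E_f\setminus\overline T)$. By Corollary 1, it suffices to derive (10) and (11) from them with nonnegative integer multipliers.

If $|A|\ge q$, then (11) follows from (12) and the comb for $T=C_f(A)$. Combining it with the capacity constraint gives (10).

If $|A|<q$, then $R_f(A)$ is empty and (10) follows from (12). To obtain (11), extend $A$ to a set $T$ of size $q$. Combine the comb for $T$ with (12) and the inequalities $x(>e)\le1$ for $e\in T\setminus A$, which come from (9) and (12). □

With all quotas equal to one, this is the theorem of [2]. When both sides have quotas, (1)–(4) can be made small.

**Corollary 3.** *If each agent $v$ of a two-sided market has a quota $q_v$, then $P$ is the projection of a system with $O(\sum_vq_v|E_v|)$ variables and constraints, written directly from the preference lists.*

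**Proof.** Let $v$ have quota $q$ and list $e_1,\dots,e_d$, best first. Given (1) and (4), we claim that its constraints (2) and (3) are equivalent to $x(E_v)\le q$ together with

$$x(T)+r_v(T)\le x(e_1)+\dots+x(e_t)\qquad\text{for }q\le t\le d,\ T\subseteq\{e_1,\dots,e_t\},\ |T|=q.\tag{13}$$

These follow from (2) and (3) on taking $A=E_v$ and $A=T\cup\{e_{t+1},\dots,e_d\}$.

Conversely, suppose $|A|\ge q$. Then (13), with $T=C_v(A)$ and $e_t$ its worst member, gives $x(A)+r_v(C_v(A))\le x(E_v)\le q$. If $|A|<q$, then $C_v(A)=A$. In that case $x(A)+r_v(A)$ is at most $|A|$ by (1) and (4), and at most $x(E_v)$ by (13) with $t=d$ and $T\supseteq A$. This proves the claim.

Now introduce variables $u_v(t,j)$ for $0\le t\le d$ and $0\le j\le\min\{t,q\}$, with $u_v(t,0)=0$. Whenever all terms are defined, require

$$u_v(t,j)\ge u_v(t-1,j),$$
$$u_v(t,j)\ge u_v(t-1,j-1)+x(e_t)+r_v(e_t),$$
$$u_v(t,q)\le x(e_1)+\dots+x(e_t).$$

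In the least solution of the first two families, $u_v(t,j)$ is the largest value of $x(T)+r_v(T)$ over the $j$-subsets $T$ of $\{e_1,\dots,e_t\}$. So these constraints are solvable exactly when (13) holds. □

One might hope to eliminate the auxiliary variables here too and obtain a many-to-many analogue of the combs. Call an inequality in $x$ *$k$-local* if, for some set $U$ of at most $k$ agents, it holds for all stable outcomes however the choice functions outside $U$ are changed, subject to (a) and (b). Rothblum's inequalities are 2-local. A comb depends on one firm and at most $q$ workers, and is $(q+1)$-local.

**Theorem 2.** *For every $k$ there is a two-sided market, in which every agent has quota one or two, whose $k$-local inequalities do not describe $P$.*

This is also proved in the Appendix.

## 5. Conclusions

Vande Vate's theorem, and its strengthening to box-total dual integrality, require neither preference lists nor a market with two sides. Conditions (a) and (b) suffice, provided the linear program records who turns down each unsigned contract. Theorem 2 shows that some additional variables are needed to keep a many-to-many description local. Our arguments require single-valued choice and a buyer and a seller for each contract, so they do not cover ties or the roommates problem.

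## Appendix

**Proof of Theorem 1.** Let $(x,r)$ satisfy (1) and (4). Then $0\le p\le1$, so $p$ is the average of the incidence vectors of the sets $Z_\theta$ over $\theta\in(0,1)$. As $\theta$ varies, $A_v(Z_\theta)$ takes at most $|E_v|+1$ values. Testing (2) and (3) on all these sets takes at most $2|E|+|V|$ evaluations.

If no test fails, Lemma 4 shows that $Z_\theta$ is a fixed point for all but finitely many $\theta$. By Lemma 2, the average expresses $(x,r)$ as a convex combination of certificate vectors. Together with Lemmas 1 and 3, this proves (i) and (iii).

For (ii), we follow the plan of [22] and reduce the system by row operations to the dual of a network flow problem. The same network structure underlies [2]. Our task is to keep the multipliers integral.

Call an inequality *derivable* if it is a sum of nonnegative integer multiples of (2)–(4) and integer multiples of (1). Inequalities (7) and (8) are derivable by Lemma 3, and so are

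$$0\le p(i)\le1\qquad\text{for each }i\in N.\tag{14}$$

Iterating $\Phi$ from $\emptyset$ gives an increasing sequence that ends at the least fixed point $Z_{\min}$. Summing (8) along it gives $p(Z_{\min})\ge|Z_{\min}|$. Iterating from $N$ gives a decreasing sequence that ends at the greatest fixed point $Z_{\max}$. Summing (7) along it gives $p(N\setminus Z_{\max})\le0$. With (14), we derive

$$p(i)\ge1\ \text{ for }i\in Z_{\min},\qquad p(i)\le0\ \text{ for }i\notin Z_{\max}.\tag{15}$$

For distinct $i,j\in Z_{\max}\setminus Z_{\min}$, write $i\to j$ if every fixed point containing $i$ contains $j$. We claim that

$$p(i)\le p(j)\qquad\text{whenever }i\to j\tag{16}$$

is derivable. Let $Z$ be the union of the fixed points that omit $j$, of which $Z_{\min}$ is one. Then $Z$ is a fixed point that omits $j$, and hence omits $i$.

Put $Y_t=\Phi^t(Z+i)$ for $t\ge0$. Repeated use of (6) gives

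$$Z\subseteq Y_t\subseteq Z_{\max},\qquad|Y_t\setminus Z|\le1,\qquad|Z_{\max}\setminus Y_t|\le|Z_{\max}\setminus Z|-1.$$

Therefore $Y_t=Z+i_t$ for some $i_t\notin Z$. Since $i_t$ determines $i_{t+1}$, this sequence eventually cycles. Let $K$ be the set of elements of the cycle, which plays the part of a rotation [15].

Because $\Phi$ preserves inclusion, $\Phi(Z\cup K)\supseteq Z\cup K$. By (6), $|\Phi(Z\cup K)\setminus Z|\le|K|$. Thus $Z\cup K$ is a fixed point strictly larger than $Z$, and so it contains $j$. Hence $Y_t=Z+j$ for some $t$. Summing (7) for $Y_0,\dots,Y_{t-1}$ gives $p(Z+i)-p(Z+j)\le0$, which proves the claim.

Let $\Sigma$ be the system consisting of (1) and (14)–(16), written in the variables $(x,r)$. Negate the columns of the variables $r_{s(e)}(e)$. Each row then has at most one $+1$ and at most one $-1$ in the $r$-columns, and each $x$-column is a unit vector. So the matrix of $\Sigma$ is totally unimodular, and $\Sigma$ defines a polytope with integer extreme points [20, Chapter 19].

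At an integer solution of $\Sigma$, $p$ is the incidence vector of a set $Y$ that lies between $Z_{\min}$ and $Z_{\max}$ and is closed under $\to$. For each $i\in Y\setminus Z_{\min}$, the least fixed point containing $i$ therefore lies in $Y$. So $Y$ is a union of fixed points, and is itself fixed. By Lemmas 2 and 3, every solution of $\Sigma$ satisfies (1)–(4). The converse holds because the rows of $\Sigma$ are derivable.

Now add the same feasible rational bounds to both systems, and take an integer objective. The optimal values agree. The matrix of $\Sigma$ with the bounds is still totally unimodular, so its dual has an integer optimal solution. Replacing each row of (14)–(16) by its derivation gives an integer dual solution of the same value for (1)–(4) with the bounds. This proves (ii). □

**Proof of Theorem 2.** We may assume $k\ge2$. Put

$$L=2k+2,\qquad\varepsilon=\frac1{2L},\qquad\alpha=1-\frac kL-\varepsilon.$$

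Regular graphs of any degree at least two and arbitrarily large girth exist [4]. Taking a bipartite double cover, we obtain a simple $2L$-regular bipartite graph $H$ with no cycle of length at most $k+1$. Its vertices are $n$ firms and $n$ workers, each with quota two, and its edges are contracts.

Partition the edges into perfect matchings, coloured $1,\dots,2L$. Firms prefer lower colours and workers prefer higher ones. An edge of colour $i$ thus has *position* $i$ for its firm and $2L+1-i$ for its worker.

Add a disjoint 4-cycle of agents with quota one, in which the workers' first choices form one perfect matching $M_1$ and the firms' first choices form the other, $M_2$. Join a firm $f$ of $H$ to a worker $w$ of this cycle by a contract $g$. Worker $w$ ranks $g$ between its two other contracts. Firm $f$ ranks $g$ between positions $2k+1$ and $2k+2$. Positions are always counted without $g$.

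Let $x$ equal $1/L$ on $H$, $\alpha$ on $M_1$, $1-\alpha$ on $M_2$, and $0$ on $g$.

*The point $x$ is not in $P$.* Otherwise some $(x,r)$ satisfies (1)–(4), and hence (13). For $v$ in $H$, let $r_v(i)$ denote the value of $r_v$ at position $i$. Since $x(g)=0$, (13) gives

$$r_v(i)+r_v(i+1)\le(i-1)/L\qquad\text{for }1\le i<2L.\tag{17}$$

Sum (17) over all firms with index $i$ and over all workers with index $2L-i$. The right sides add to $2n(1-1/L)$. So do the left sides, by (1) for the edges of colours $i$ and $i+1$. Hence (17) always holds with equality.

It follows that $r_f(1)=0$ and $r_f(i+2)=r_f(i)+1/L$, so $r_f(2k+1)=k/L$. Applying (13) to $g$ and the contract in position $2k+1$ gives

$$\frac1L+\frac kL+r_f(g)\le\frac{2k+1}L,$$

so $r_f(g)\le k/L$. At $w$, (13) gives $r_w(g)\le\alpha$. Thus $x(g)+r_f(g)+r_w(g)\le1-\varepsilon$, contradicting (1).

*The point $x$ satisfies every $k$-local inequality.* Fix a set $U$ of at most $k$ agents. We construct a random outcome $X$ with mean $x$ that always respects the quotas in $U$ and has no blocking contract with both parties in $U$. Each such $X$ becomes stable when the agents outside $U$ are given the choice functions $A\mapsto A\cap X$, which satisfy (a) and (b). Taking expectations then proves the assertion.

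Let $U'$ consist of $f$ and the members of $U$ in $H$. It has at most $k+1$ members and induces a forest. Each member will draw a random pair of its contracts in $H$. A pair *excludes* a contract if the agent prefers both members of the pair to it.

The *standard law* gives probability $1/L$ to each of the position pairs $\{1,2\},\dots,\{2L-1,2L\}$. It excludes position $i$ with probability $(\lceil i/2\rceil-1)/L$. Under this law, the exclusion probabilities at the two ends of an edge sum to $1-1/L$.

For even $i$ with $4\le i\le2L-2$, the law *shifted at $i$* is obtained by the changes in Table 2.

Table 2

| Pairs | Change in the probability of each |
|---|---|
| $\{i-1,i\}$ | $-2\varepsilon$ |
| $\{i-3,i-2\}$, $\{i+1,i+2\}$ | $-\varepsilon$ |
| $\{i-3,i-1\}$, $\{i-2,i-1\}$, $\{i,i+1\}$, $\{i,i+2\}$ | $+\varepsilon$ |

Each position is still drawn with probability $1/L$. The exclusion probability rises by $\varepsilon$ at position $i$, falls by $\varepsilon$ at positions $i-1$ and $i+1$, and is unchanged elsewhere.

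Give $f$ the law shifted at $2k+2$. It then excludes $g$ with probability $k/L+\varepsilon=1-\alpha$. Root the tree containing $f$ at $f$, and work downwards. Whenever a parent's exclusion probability has fallen on the edge to a child, that edge has an odd position for the parent, and hence an even position $i$ for the child. Give the child the law shifted at $i$. Give all other members of $U'$ the standard law.

The colour at which the shift occurs changes by one at each step, and the depth is at most $k$. So all shifts occur at positions between $k+2$ and $3k+3$, which are permitted.

On every edge $e$ of the forest, the two exclusion probabilities now sum to at least $1-1/L$. Conditioned on not drawing $e$, they sum to at least one. We can therefore couple the two draws so that either both contain $e$, or neither does and at least one excludes it. Since the graph is a forest, these couplings can be realized together, by drawing each child's pair conditionally on its parent's.

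Let $X$ contain all the drawn pairs. Add $M_2$ if the pair of $f$ excludes $g$, and add $M_1$ otherwise. Finally, add each edge of $H$ with no end in $U'$ with probability $1/L$.

The mean of $X$ is $x$. Each member of $U'$ holds exactly its drawn pair, and each agent of the 4-cycle holds one contract. No edge of the forest or of the 4-cycle blocks. Nor does $g$, because either $f$ excludes it or $w$ holds its first choice. So $X$ has the required properties. □
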